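# THE SAMPLE THRESHOLD OF ROBUST ORTHOGONALIZATION FOR LINEAR SOURCES WITH REGULAR SPECTRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust orthogonalization needs a positive definite linear combination of time-delayed sample covariance matrices. We determine how many samples are required for such a combination to exist when the number $n$ of sources and sensors is large. The data are linear processes with Gaussian or bounded innovations, and their spectra are uniformly smooth and bounded above and below. We assume that the exact covariances have a uniformly positive combination and that the delays do not exceed $n^{1/12}$. We prove that there is a sharp threshold $T_*$, given by a variational problem. With probability tending to one, $(1+\varepsilon)T_*$ samples suffice, while with $(1-\varepsilon)T_*$ samples every choice of weights fails. For tapered estimates and many delays, the threshold is expressed by a Hellinger-type distance from white noise, and we find the optimal weights. For first order autoregressive sources with positive coefficients it is at least $\pi^2n/(\pi^2-8)\approx5.28\,n$, and this constant is best possible.

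## 1. INTRODUCTION

Second order methods of blind source separation start from the model

$$x(k)=Hs(k)+\nu(k),\qquad k=1,\dots,T. \tag{1}$$

Here $s(k)$ consists of $n$ uncorrelated colored sources, and $\nu(k)$ is temporally white noise of unknown covariance, uncorrelated with the sources. In this paper $H$ is an invertible $n\times n$ matrix.

The noise biases the covariance matrix at delay zero. Belouchrani and Cichocki [2] therefore whiten with a positive definite combination of covariance matrices at nonzero delays, found by the algorithm of Tong, Inouye and Liu [3]. This is the first step of the eigenvalue method of Georgiev and Cichocki [1], who require the number of samples to be sufficiently large. We ask how large it has to be. Ordinary whitening of nondegenerate data is possible as soon as $T\ge n$. A combination of delayed covariances, however, is an indefinite quadratic form in the data, and for a short record no positive definite one need exist.

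For exact covariances the existence problem is treated in [4]. Symmetrized sample autocovariance matrices of large dimension have been studied by many authors. See, for example, [5] for the limiting eigenvalue distribution for linear processes with simultaneously diagonalizable coefficients, and [6] for the extreme eigenvalues for white data. Our question concerns the smallest eigenvalue for colored data, maximized over all weights. To our knowledge its threshold has not been determined.

Theorem 1 gives this threshold under conditions (REG) and (PD) below, for any set of delays not exceeding $n^{1/12}$. The sources may all have different spectra, the noise may be spatially correlated, and the weights may depend on the data. Theorem 2 eliminates the weights from the formula when many delays and a taper are used. In the simplest case, where the spectral density of $H^{-1}x$ is $f(\omega)I$, the result is

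$$\frac nT=1-\frac{\left(\int f^{-1/2}\right)^2}{\int f^{-1}}. \tag{2}$$

Throughout, $\int$ denotes the average over $\omega\in[-\pi,\pi]$.

Our probabilistic input is the comparison with free operators in [7, 8]. Lemma 2 is a formula of the type introduced by Lehner [9]. For positive semidefinite weights it is due to Parmaksiz and van Handel [10]. Montanari and Saeed [11] give a positivity criterion of the same algebraic form for block Wishart matrices.

## 2. ROBUST ORTHOGONALIZATION FROM A FINITE RECORD

Let $h_k=0$ for $k\notin\{1,\dots,T\}$. Inside the record we use either the *rectangular window* $h_k=1$ or the *tapered window*

$$h_k=\min\{1,\;k/\sqrt T,\;(T+1-k)/\sqrt T\}.$$

Positive definiteness is invariant under congruence, so we may replace $x$ by $y=H^{-1}x$. Put

$$\hat R(p)=\frac1{2T}\sum_k h_kh_{k-p}\left(y(k)y(k-p)^\top+y(k-p)y(k)^\top\right).$$

For a finite set $\mathcal P$ of positive delays, let $\mathcal G(\mathcal P)$ be the space of functions $g(\omega)=\sum_{p\in\mathcal P}\alpha_p\cos p\omega$. All of them satisfy $\int g=0$. Define

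$$\hat C(g)=\sum_{p\in\mathcal P}\alpha_p\hat R(p).$$

Robust orthogonalization can be performed exactly when $\hat C(g)\succ0$ for some $g\in\mathcal G(\mathcal P)$.

In model (1) the matrices $R(p)=E\{y(k)y(k-p)^\top\}$ are symmetric, and the spectral density is $F(\omega)=\sum_{p\in\mathbb Z}R(p)\cos p\omega$. We fix $\kappa\ge1$ and use two conditions.

**(REG)** We have $y(k)=\sum_jM_j\xi(k-j)$ with deterministic matrices $M_j$. All coordinates of all the vectors $\xi(k)$ are independent, centered and of unit variance, and each is either Gaussian or bounded by $\kappa$. Moreover,
$$\kappa^{-1}I\preceq F(\omega)\preceq\kappa I,\qquad \sum_{p\in\mathbb Z}|p|\,\|R(p)\|\le\kappa .$$

**(PD)** Some $g_0\in\mathcal G(\mathcal P)$ satisfies $\|g_0\|_\infty\le1$ and $\int g_0F\succeq\kappa^{-1}I$.

Since $\int gF=\sum\alpha_pR(p)$, condition (PD) says that the problem is solvable with a margin for exact covariances.

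For real numbers $g,b$ with $b>0$ and $g+b>0$, we use the parallel sum [12]

$$g:b=\frac{gb}{g+b}=\min_{t\in\mathbb R}\{(1+t)^2g+t^2b\}. \tag{3}$$

The last expression shows that it is superadditive in $(g,b)$, nondecreasing in $b$, and at most $b$.

Let $\Gamma_\phi$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $\phi$, and let $\Pi$ be the projection onto the coordinates $k\ge1$. For the tapered window, a pair of functions $(g,b)$ is called *admissible* if $g+b>0$ everywhere. For the rectangular window we require in addition

$$\Pi\Gamma_g\Pi+\Gamma_b\succeq0. \tag{4}$$

A real number $\tau>0$ is called *feasible* if there exist $g\in\mathcal G(\mathcal P)$ and an $n\times n$ matrix $S\succ0$ such that, with $b=\tau/\operatorname{tr}(FS)$,

$$(g,b)\text{ is admissible}\quad\text{and}\quad\int(g:b)F\succeq S^{-1}. \tag{5}$$

We define $T_*=T_*(\mathcal P)$ as the infimum of the feasible numbers.

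Condition (5) is invariant under $(g,S)\mapsto(cg,S/c)$ for $c>0$. By (REG), every function $b=\tau/\operatorname{tr}(FS)$ satisfies

$$\max b\le\kappa^2\min b,\qquad |b'|\le\kappa^2b. \tag{6}$$

The first lemma converts a small increase of $\tau$ into a margin which does not depend on $n$.

**Lemma 1.** *Assume (REG) and (PD). Let $(g,b)$ be admissible, $b\ge c>0$ and $\delta>0$. Put $g_1=g+\theta g_0$ with $\theta=\delta c/(4\kappa^2)$, and $b_1=(1+\delta)b$. Then $(g_1,b_1)$ is admissible and*

$$\int(g_1:b_1)F\succeq\int(g:b)F+\frac{\delta c}{8\kappa^3}I.$$

*Furthermore, $n\le T_*\le16\kappa^4n$.*

**Proof.** Admissibility follows from $\theta\|g_0\|_\infty\le\delta c/2$. By superadditivity,

$$(g_1:b_1)-(g:b)\ge(\theta g_0):(\delta b)=\theta g_0-\frac{\theta^2g_0^2}{\theta g_0+\delta b}\ge\theta g_0-\frac{2\theta^2}{\delta c}.$$

Integration against $F$ gives a gain of at least $\theta/\kappa-2\kappa\theta^2/(\delta c)=\delta c/(8\kappa^3)$.

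Apply this with $g=0$, $S=8\kappa^3I$, $\tau=8\kappa^4n$ and $c=\delta=1$. It shows that $2\tau$ is feasible. Conversely, multiply (5) by $S$, take traces and use $g:b\le b$. This gives $\tau\ge n$ for every feasible $\tau$. ∎

## 3. THE SMALLEST EIGENVALUE OF THE MATRIX $\hat C(g)$

In this section we assume (REG), $T\ge n$ and $\mathcal P\subset\{1,\dots,L\}$ with $L\le T^{1/12}$. The letter $C$ denotes constants depending only on $\kappa$. Since $|\alpha_p|\le2\|g\|_1$, every $g\in\mathcal G(\mathcal P)$ satisfies

$$\|g\|_\infty\le2T^{1/12}\|g\|_1,\qquad\|g'\|_\infty\le2T^{1/6}\|g\|_1. \tag{7}$$

Put $Y=T^{-1/2}[y(1),\dots,y(T)]$, $D=\operatorname{diag}(h_k)$ and $G=D\Gamma_gD$. We regard $G$ both as an operator on $\ell^2(\mathbb Z)$ and as a $T\times T$ matrix. Then $\hat C(g)=YGY^\top$.

Choose finitely many real matrices $A_i$ whose combination with independent standard Gaussian coefficients has the same covariance as $Y$. Let $X=\sum A_i\otimes s_i$, where the $s_i$ now denote free semicircular elements. Define

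$$\Psi(S)=E\{Y^\top SY\}=\sum A_i^\top SA_i,\qquad\Phi(K)=E\{YKY^\top\}=\sum A_iKA_i^\top.$$

By (REG), $\Psi(S)\succ0$ whenever $S\succ0$. Let $\Lambda(g)$ be the lowest point of the spectrum of $XGX^*$.

**Lemma 2.** *With $K_S=G-G(G+\Psi(S)^{-1})^{-1}G$, we have*

$$\Lambda(g)=\sup\left\{\lambda_{\min}\left(\Phi(K_S)-S^{-1}\right):\ S\succ0,\ G+\Psi(S)^{-1}\succ0\right\}.$$

**Proof.** Realize $s_i=l_i+l_i^*$ on the Fock space, where $l_i^*l_j=\delta_{ij}$. Then $X=U+V^*$ with $U=\sum A_i\otimes l_i$ and $V=\sum A_i^\top\otimes l_i$. We have $U^*SU=\Psi(S)$ and $V^*KV=\Phi(K)$.

Write $\Psi=\Psi(S)$ and suppose that $N=G+\Psi^{-1}\succ0$. The operator $S^{1/2}U\Psi^{-1/2}$ is an isometry, so $U\Psi^{-1}U^*\preceq S^{-1}$. Hence

$$XGX^*+S^{-1}\succeq(U+V^*GN^{-1})N(U+V^*GN^{-1})^*+V^*K_SV\succeq\Phi(K_S).$$

Thus $\Lambda(g)$ is at least the supremum.

For the converse we use the matrix Dyson equation [9, 13]. Let $Z=Z_0\otimes1+\sum Z_i\otimes s_i$ be self-adjoint, and let $M$ be the matrix obtained by applying the trace of the semicircular algebra to each entry of $(Z-\zeta)^{-1}$. Then

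$$\left(Z_0-\zeta-\sum Z_iMZ_i\right)M=I$$

for $\operatorname{Im}\zeta>0$. By continuity this also holds for $\zeta=0$ when $Z$ is invertible.

Write $G=WJW$, where $W=|G|^{1/2}$ and $J$ is symmetric and orthogonal. Consider

$$Z=\begin{pmatrix}-\lambda I&XW\\WX^*&-J\end{pmatrix}
=E_0\begin{pmatrix}XGX^*-\lambda&0\\0&-J\end{pmatrix}E_0^*,\qquad
E_0=\begin{pmatrix}I&-XWJ\\0&I\end{pmatrix}. \tag{8}$$

This operator is invertible for $\lambda<\Lambda(g)$. By the symmetry $s_i\mapsto-s_i$, its matrix $M$ is block diagonal, say $M=\operatorname{diag}(S,M_2)$. The block $S=S(\lambda)$ comes from $(XGX^*-\lambda)^{-1}$. It is therefore real, positive definite and continuous in $\lambda$, and it tends to zero as $\lambda\to-\infty$. The Dyson equation reads

$$(-\lambda I-\Phi(WM_2W))S=I,\qquad-(J+W\Psi W)M_2=I.$$

The second identity implies $\det(I+\Psi G)\ne0$ for all $\lambda<\Lambda(g)$. The matrix $I+\Psi^{1/2}G\Psi^{1/2}$ tends to $I$ as $\lambda\to-\infty$, so it is positive definite on this whole half-line. Finally,

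$$-WM_2W=W(J+W\Psi W)^{-1}W=G(I+\Psi G)^{-1}=K_S.$$

The first identity now gives $\Phi(K_S)-S^{-1}=\lambda I$. Let $\lambda\uparrow\Lambda(g)$. ∎

**Lemma 3.** *With probability $1-o(1)$ as $T\to\infty$, simultaneously for all $g\in\mathcal G(\mathcal P)$,*

$$|\lambda_{\min}(\hat C(g))-\Lambda(g)|\le CT^{-1/60}\|g\|_1.$$

**Proof.** We use [7, Theorems 2.2 and 2.4], the second of which is taken from [8]. Let $Z$ be a self-adjoint $d\times d$ matrix such that $Z-EZ$ is a finite sum of independent centered self-adjoint matrices of norm at most $r$. Put $\sigma^2=\|E(Z-EZ)^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. With probability at least $1-(d+1)e^{-t}$, the Hausdorff distance between the spectra of $Z$ and of the semicircular operator with the same mean and covariance is at most a universal constant times

$$(v\sigma)^{1/2}(\log d)^{3/4}+vt^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt. \tag{9}$$

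Let $\|g\|_\infty\le1$, and consider (8) with $Y$ in place of $X$. The covariance of the entries of $Y$ is a block Toeplitz matrix of norm at most $\kappa/T$. In particular, the coefficient of each innovation in $Y$ has Frobenius norm at most $\sqrt{\kappa/T}$. Also $\|\Phi(I)\|,\|\Psi(I)\|\le\kappa$. For finitely many bounded innovations we thus have $d\le2T$, $\sigma\le C$ and $v,r\le CT^{-1/2}$. With $t=T^{1/11}$, the bound (9) is at most $CT^{-1/10}$.

The same bound holds under (REG). Indeed, truncate the series for $y$, replace each Gaussian innovation by a normalized sum of independent signs, and pass to the limit in distribution. The free spectrum depends continuously on the covariance.

Applying (9) to the self-adjoint dilation of $Y$ also gives $\|Y\|\le\|X\|+1\le2\sqrt\kappa+1$ with probability $1-o(1)$. On this event the factorization (8) shows that the distance from $0$ to the spectrum of $Z$ and the distance from $\lambda$ to the spectrum of $YGY^\top$ agree within a factor $C$. The same is true for $X$.

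Take a union bound over a $1/T$-net of the unit ball of $(\mathcal G(\mathcal P),\|\cdot\|_\infty)$ and a $1/T$-net of values $\lambda\in[-C,C]$. There are at most $CT(3T)^L=\exp(o(T^{1/11}))$ pairs. For each $g$ in the net, the spectra of $YGY^\top$ and $XGX^*$ are then within $CT^{-1/10}$ of each other. Both lower edges are positively homogeneous and $C$-Lipschitz in $g$. Hence they differ by at most $CT^{-1/10}\|g\|_\infty$ for all $g$. Now use (7). ∎

We next pass from the $T\times T$ matrices of Lemma 2 to functions of the frequency. Let $e=e_\omega$ have coordinates $T^{-1/2}e^{ik\omega}$ for $1\le k\le T$, and zero elsewhere. Define

$$\beta_{g,b}(\omega)=\inf_{z\in\ell^2(\mathbb Z)}\left\{(e+z)^*G(e+z)+z^*\Gamma_bz\right\}. \tag{10}$$

This is nondecreasing in $b$.

If $b=T/\operatorname{tr}(FS)$, then $\Psi(S)$ is the $T\times T$ section of $\Gamma_b^{-1}$. Therefore $u^*\Psi(S)^{-1}u$ is the minimum of $z^*\Gamma_bz$ over all extensions $z$ of $u$. It follows that $G+\Psi(S)^{-1}\succ0$ implies $G+\Gamma_b\succeq0$. Conversely, it is implied by $G+\Gamma_b\succeq cI$ with $c>0$. When it holds, $e^*K_Se=\beta_{g,b}(\omega)$, and so

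$$\Phi(K_S)=\frac1T\sum_{k,l}(K_S)_{kl}R(k-l)=\int\beta_{g,b}F. \tag{11}$$

The spectral measure of $e$ is the Fejér kernel, whose second moment about its center is $O(1/T)$. Hence $\|\Gamma_\phi e-\phi(\omega)e\|\le C\|\phi'\|_\infty T^{-1/2}$ for even $\phi$. Also $\|De-e\|\le2T^{-1/4}$. By (7),

$$\|Ge-g(\omega)e\|\le CT^{-1/6}\|g\|_1. \tag{12}$$

**Lemma 4.** *Fix $\delta>0$ and $A\ge1$. Let $g\in\mathcal G(\mathcal P)$ and $b=\tau/\operatorname{tr}(FS)$ satisfy $\|g\|_1\le A$ and $A^{-1}\le b\le A$. The following hold for large $T$, uniformly in $g$ and $b$.*

*(a) If $(g,b)$ is admissible, then $G+(1+\delta)\Gamma_b\succeq0$.*

*(b) If $G+\Gamma_b\succeq0$, then $(g,(1+\delta)b)$ is admissible.*

*(c) If $(g,b)$ is admissible and $\tilde b=(1+2\delta)b$, then $\beta_{g,\tilde b}=g:\tilde b+o(1)$ uniformly in $\omega$.*

**Proof.** Let $\chi$ be a sequence in $[0,1]$ with increments at most $T^{-1/2}$ in absolute value, regarded as a diagonal operator. By the Cauchy–Schwarz inequality,

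$$\|[\chi,\Gamma_\phi]\|\le\sum_p|\hat\phi(p)|\min\{1,|p|T^{-1/2}\}\le C\|\phi'\|_\infty T^{-1/4}. \tag{13}$$

By (6) and (7), this is $o(1)$ for $\phi=g$, $b$ and $\sqrt b$. Choose two such sequences with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ for $k\le T/3$ and $\chi_1=0$ for $k\ge2T/3$.

(a) For the tapered window, (13) applies to $D$. Hence

$$G\succeq-D\Gamma_bD=-\Gamma_{\sqrt b}D^2\Gamma_{\sqrt b}+o(1)\succeq-\Gamma_b-o(1)I.$$

For the rectangular window, (13) gives

$$G+\Gamma_b=\chi_1(G+\Gamma_b)\chi_1+\chi_2(G+\Gamma_b)\chi_2+o(1).$$

The first term is nonnegative by (4), because $D\chi_1=\Pi\chi_1$. The second is nonnegative by the reflection $k\mapsto T+1-k$ of (4), which is valid because $g$ and $b$ are even. In both cases $\delta\Gamma_b$ absorbs the error.

(b) Testing on $e_\omega$ gives $g+b\ge-o(1)$. For the rectangular window we also have

$$\Pi\Gamma_g\Pi+\Gamma_b=\chi_1(G+\Gamma_b)\chi_1+\chi_2\Gamma_{g+b}\chi_2+o(1)\succeq-o(1)I.$$

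Again the increase of $b$ absorbs the errors.

(c) Let $t$ be the minimizer in (3) for the pair $(g(\omega),\tilde b(\omega))$. It is bounded, since $1+t=\tilde b/(g+\tilde b)$ and $g+\tilde b\ge2\delta b$. At $z=te$, the quadratic function in (10), with $\tilde b$ in place of $b$, has the value $g:\tilde b+o(1)$. Half of its gradient is

$$(1+t)Ge+t\Gamma_{\tilde b}e=\left((1+t)g+t\tilde b\right)e+o(1)=o(1).$$

By (a), its quadratic part satisfies $G+\Gamma_{\tilde b}\succeq(\delta/A)I$. So the minimum differs from this value by $o(1)$. ∎

## 4. NECESSARY AND SUFFICIENT NUMBER OF SAMPLES

**Theorem 1.** *Fix $\kappa\ge1$ and $0<\varepsilon<1$. Assume (REG), (PD) and $\max\mathcal P\le n^{1/12}$. Use either window, and let $T_*$ be the corresponding number defined by (5). Each of the following assertions holds with probability $1-o(1)$ as $n\to\infty$, where the error bound depends only on $n$, $\kappa$ and $\varepsilon$.*

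*(a) If $T\ge(1+\varepsilon)T_*$, then $\hat C(g)\succ0$ for some $g\in\mathcal G(\mathcal P)$. This $g$ can be chosen nonrandom.*

*(b) If $T\le(1-\varepsilon)T_*$, then $\hat C(g)$ is not positive definite for any $g\in\mathcal G(\mathcal P)$.*

**Proof.** Define $\delta>0$ by $(1+\delta)^2(1+2\delta)=1+\varepsilon$.

(a) Take a feasible $\tau\le(1+\delta)T_*$ and corresponding $g,S,b$, scaled so that $\min b=1$. Then $g>-\kappa^2$ by (6). Since $\int g=0$, we get $\|g\|_1\le2\kappa^2$. Lemma 1 gives an admissible pair $(g_1,b_1)$ with $\|g_1\|_1\le2\kappa^2+1$ and

$$\int(g_1:b_1)F\succeq S^{-1}+\frac{\delta}{8\kappa^3}I.$$

The function $b_T=T/\operatorname{tr}(FS)$ is at least $(1+2\delta)b_1$. By Lemma 4(a) and (c), and monotonicity in $b$,

$$D\Gamma_{g_1}D+\Gamma_{b_T}\succeq\delta I,\qquad\beta_{g_1,b_T}\ge g_1:b_1-o(1).$$

Lemma 2 and (11) yield $\Lambda(g_1)\ge\delta/(8\kappa^3)-o(1)$. Lemma 3 finishes the proof of (a).

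(b) If $T<n$, all the matrices $\hat C(g)$ are singular. Let $T\ge n$ and put $\eta=\delta/(72\kappa^5)$. By Lemma 3 and homogeneity, it suffices to prove that $\Lambda(g)\le-2\eta$ whenever $\|g\|_1=1$ and $n$ is large.

Suppose that this fails for some $g$. By Lemma 2 and (11) there is $S\succ0$ such that $b=T/\operatorname{tr}(FS)$ satisfies

$$G+\Gamma_b\succeq0,\qquad\int\beta_{g,b}F\succeq S^{-1}-2\eta I. \tag{14}$$

We first bound $b$ from both sides. Since $\int g=0$ and $\|g\|_1=1$, there is a frequency with $g(\omega)\le-1/2$. Testing the first inequality of (14) on $e_\omega$ and using (12), we obtain $\max b\ge1/3$. Hence $b\ge1/(3\kappa^2)$.

Next, the choice $z=0$ in (10) gives $\beta_{g,b}\le|g|+o(1)$. So $S^{-1}\preceq(\kappa+1)I$ by (14), and $\operatorname{tr}(FS)\ge n/C$. As $T\le T_*\le16\kappa^4n$, it follows that $b\le C$.

Lemma 4(b) now shows that $(g,(1+\delta)b)$ is admissible. Put $b_2=(1+2\delta)(1+\delta)b$. The pair $(g,b_2)$ is also admissible, and Lemma 4(c) gives $\beta_{g,b}\le\beta_{g,b_2}=g:b_2+o(1)$. Thus, for large $n$,

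$$\int(g:b_2)F\succeq S^{-1}-3\eta I.$$

Lemma 1 with $c=1/(3\kappa^2)$ gains $3\eta I$ at the cost of another factor $1+\delta$. Therefore $(1+\varepsilon)T$ is feasible. This is impossible, since $(1+\varepsilon)T\le(1-\varepsilon^2)T_*$. ∎

**Remark 1.** Above the threshold, suitable weights can be found without knowing $F$, because $\hat C(g)\succ0$ is a linear matrix inequality in the weights. Below the threshold, assertion (b) applies to every method of choosing them, including that of [2, 3].

## 5. OPTIMAL WEIGHTS AND EXPLICIT THRESHOLDS

For $S\succ0$ define

$$\mu(S)=\min_{\substack{B\succeq0\\ \operatorname{tr}(BS^{-1})=1}}\ \min_{\gamma\in\mathbb R}\int\frac{\left(\sqrt{\operatorname{tr}(FB)}-\gamma\right)^2}{\operatorname{tr}(FS)},\qquad\frac1{T_\infty}=\sup_{S\succ0}\mu(S). \tag{15}$$

The function $\operatorname{tr}(FB)$ is the total output spectrum of a bank of spatial filters. The integral is its weighted squared Hellinger distance from the white spectrum $\gamma^2$. For a positive scalar function $f$ put

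$$\mathcal H(f)=\min_\gamma\int\left(1-\frac\gamma{\sqrt f}\right)^2=1-\frac{\left(\int f^{-1/2}\right)^2}{\int f^{-1}}.$$

The choice $B=S/n$ in (15) gives

$$\mu(S)\le\mathcal H(\operatorname{tr}FS)/n\le1/n. \tag{16}$$

**Theorem 2.** *Assume (REG).*

*(a) For both windows and every finite set $\mathcal P$ of positive delays, $T_*(\mathcal P)\ge T_\infty$.*

*(b) If (PD) holds for $\mathcal P=\{1,\dots,L\}$, then for the tapered window $T_*(\mathcal P)\le(1+C/L)T_\infty$, where $C$ depends only on $\kappa$.*

*In particular, in the setting of (b), $T_\infty$ is the threshold in Theorem 1 whenever $L\to\infty$ and $L\le n^{1/12}$.*

**Proof.** (a) Suppose that (5) holds. Take $B,\gamma$ as in (15) and put $w=\operatorname{tr}(FB)$. Choosing $1+t=\gamma/\sqrt w$ in (3), we obtain

$$(g:b)\,w\le\gamma^2g+(\sqrt w-\gamma)^2b.$$

The first term on the right integrates to zero. Hence

$$1=\operatorname{tr}(BS^{-1})\le\int(g:b)\,w\le\tau\int\frac{(\sqrt w-\gamma)^2}{\operatorname{tr}(FS)}.$$

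Thus $\tau\mu(S)\ge1$. Note that this argument applies to every continuous $g$ with $\int g=0$.

(b) Fix $S$ with $\mu=\mu(S)>0$. Such $S$ exists by (a) and Lemma 1. Put $a=\operatorname{tr}(FS)$. The inner minimum in (15) is attained at $\gamma=\int(\sqrt w/a)\big/\int(1/a)$ and equals

$$m(B)=\int\frac wa-\frac{\left(\int\sqrt w/a\right)^2}{\int1/a}.$$

Let $B$ attain the outer minimum. By homogeneity, $m(B+tB')\ge\mu\operatorname{tr}((B+tB')S^{-1})$ for all $B'\succeq0$ and $t\ge0$, with equality at $t=0$. Differentiation gives

$$\int\left(1-\frac\gamma{\sqrt w}\right)\frac Fa\succeq\mu S^{-1}. \tag{17}$$

Put $\tau=1/\mu$, $b=\tau/a$ and

$$g=b\left(\frac{\sqrt w}{\gamma}-1\right). \tag{18}$$

Then $\int g=0$, $g+b=b\sqrt w/\gamma\ge b/\kappa$, and $g:b=b(1-\gamma/\sqrt w)$. By (17), this $g$ satisfies (5), although it need not lie in $\mathcal G(\mathcal P)$.

Scale $S$ so that $\min b=1$; this does not change $\mu$. The bounds (6) hold also for $w$, so $\|g'\|_\infty\le C$. By Jackson's approximation theorem, after subtracting the mean, there is $g_L\in\mathcal G(\mathcal P)$ with $\|g-g_L\|_\infty\le C/L$. If $L$ exceeds a constant depending on $\kappa$, then $g_L+b\ge1/(2\kappa)$ and

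$$\int(g_L:b)F\succeq S^{-1}-(C/L)I.$$

Lemma 1 with $\delta=8\kappa^3C/L$ shows that $(1+\delta)/\mu(S)$ is feasible. Now optimize over $S$. For the remaining bounded values of $L$, use $T_*\le16\kappa^4n$ and (16). ∎

Formula (18) gives the optimal weights: up to scaling and truncation, the $\alpha_p$ are its cosine coefficients for an $S$ which nearly attains the supremum in (15).

Let $f=\operatorname{tr}F/n$ be the mean spectrum. We call $F$ *balanced* if $\int\psi(f)(F-fI)=0$ for every continuous function $\psi$. This includes $F=fI$. It also includes families of pairwise different spectra, such as $F=\operatorname{diag}(f+c_i\cos\omega)$ with $f$ of period $\pi$ and $\sum c_i=0$.

**Corollary 1.** *Assume (REG). If $F$ is balanced and $f$ is not constant, then $T_\infty=n/\mathcal H(f)$, which is formula (2). This value is attained in (5), for the tapered window and unrestricted delays, by*

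$$g_*=\gamma^{-1}f^{-1/2}-f^{-1},\qquad\gamma=\int f^{-1/2}\Big/\int f^{-1}. \tag{19}$$

**Proof.** Take $\tau=n/\mathcal H(f)$ and $S=(\tau/n)I$, so that $b=1/f$. Balance gives $\int(g_*:b)F=\mathcal H(f)I=S^{-1}$. By the proof of Theorem 2(a), $\mu(S)\ge\mathcal H(f)/n$.

For arbitrary $S$, take $B=I/\operatorname{tr}S^{-1}$. The Cauchy–Schwarz inequality gives $\operatorname{tr}(FS)\operatorname{tr}(FS^{-1})\ge n^2f^2$. Using balance again,

$$\mu(S)\le\frac1{n\operatorname{tr}S^{-1}}\int\frac{(\sqrt f-\gamma)^2}{f^2}\operatorname{tr}(FS^{-1})=\frac{\mathcal H(f)}n.\qquad∎$$

**Corollary 2.** *Assume (REG). Let the sources have autocorrelations proportional to $\rho_i^{|p|}$ with $0<\rho_i<1$. Then, with or without white noise,*

$$T_\infty\ge\frac{\pi^2}{\pi^2-8}\,n.$$

*No larger constant is valid for all such sources.*

**Proof.** Put $u=2|\sin(\omega/2)|$. For $S\succ0$,

$$w=\operatorname{tr}(FS)=c_0+\sum_i\frac{c_i}{(1-\rho_i)^2+\rho_iu^2},\qquad c_0\ge0,\quad c_i>0.$$

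Let $v$ be the multiple of $w^{-1/2}$ with $\int v=\int u$. As functions of $u$, $v$ is nondecreasing and $v/u$ is nonincreasing. So $v-u$ changes sign from plus to minus at some $u_0$, while $v+u$ increases. Therefore

$$\int(v^2-u^2)=\int(v-u)\left(v+u-v(u_0)-u_0\right)\le0.$$

Since $\int u=4/\pi$ and $\int u^2=2$, we obtain $\mathcal H(w)\le1-8/\pi^2$. Now apply (16).

For noiseless sources of equal power with a common coefficient $\rho$, Corollary 1 applies. In this case $\mathcal H(f)\to1-8/\pi^2$ as $\rho\uparrow1$. ∎

The taper alters only about $2\sqrt T$ samples. Nevertheless, it cannot be omitted from Theorem 2(b). The cause is a boundary effect in products of Toeplitz matrices, of the kind known from the large deviations of Gaussian quadratic forms [14].

**Proposition 1.** *There are $\rho\in(0,1)$ and $c>0$ with the following property. Let $F=fI$ with $f=|1-\rho e^{i\omega}|^{-8}$. For the tapered window, $T_*(\{1,2,3,4\})=T_\infty$. For the rectangular window, $T_*(\mathcal P)\ge(1+c)T_\infty$ for all $n$ and all finite $\mathcal P$.*

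**Proof.** The first assertion holds because $g_*$ in (19) has degree four.

Scale (5) so that $\operatorname{tr}S=\tau$, and hence $b=1/f$. The best $S$ is then a multiple of $I$. So $n/T_*$ is the supremum of $1-\int1/u$ over admissible pairs $(g,1/f)$, where $u=1+gf$. Put $u_*=1+g_*f=\sqrt f/\gamma$. The condition $\int g=0$ gives $\int u/u_*^2=\int1/u_*\le1$. Therefore

$$\int\frac1u-\int\frac1{u_*}=\int\frac{(u-u_*)^2}{u\,u_*^2}\ge\left(\int\frac{|u-u_*|}{u_*^2}\right)^2=\gamma^4\|g-g_*\|_1^2.$$

It suffices to show that $g_*$ violates (4) on a vector $z$ for which $\Pi z$ is finitely supported. The violation then persists in an $L^1$-neighborhood of $g_*$.

Let $(\nabla z)_k=z_k-\rho z_{k+1}$. Given a finitely supported sequence $\phi=\Pi z$, choose $z_k$ for $k\le0$ so that $(\nabla^4z)_k=0$ for $k\le0$. Since $\rho<1$, we have $z\in\ell^2$. With $\psi=\nabla^2\phi$,

$$z^\top(\Pi\Gamma_{g_*}\Pi+\Gamma_b)z=\gamma^{-1}\|\psi\|^2-\sum_{k=-3}^0(\nabla^2\psi)_k^2. \tag{20}$$

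For fixed $\phi$ the right side is continuous at $\rho=1$, where $\gamma^{-1}=70/6$.

At $\rho=1$, any finitely supported $\psi$ on $k\ge-1$ with $\sum\psi_k=\sum k\psi_k=0$ arises from such a $\phi$. Take $(\psi_{-1},\psi_0,\psi_1,\psi_2)=(3,-3,2,-1)$. The two linear conditions can be met by a finite tail of arbitrarily small norm, since no nonzero affine sequence lies in $\ell^2$. The right side of (20) is then arbitrarily close to

$$\tfrac{70}{6}\cdot23-(3^2+9^2+11^2+8^2)=-\tfrac{20}3.$$

It remains negative for $\rho$ close to one. ∎

## 6. CONCLUSIONS

Under (REG) and (PD), and with delays up to $n^{1/12}$, robust orthogonalization has a sharp sample threshold for both the rectangular and the tapered estimates. With the taper and many delays, the threshold is given by (15) and the optimal weights by (18). Strong temporal correlation does not always bring the threshold close to that of ordinary whitening: positively correlated first order autoregressive sources need more than five samples per sensor.

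These results concern the existence of the preprocessing matrix. They do not estimate the accuracy of the subsequent separation, and they do not cover longer delays or spectra which degenerate as $n$ grows.
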